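# Sum2Sort: Sorting Arbitrary Reals Faster Than Any Index Can Rank Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned sorts beat the $n\log n$ comparison bound by computing with keys and rounding the results to array positions. Their guarantees require a well-behaved input distribution. We show that the same operations beat $n\log n$ on every input. Our algorithm, Sum2Sort, sorts $n$ arbitrary reals in $O(n\sqrt{\log n})$ expected time on a real RAM that can round only numbers smaller than $n$. To our knowledge, no $o(n\log n)$ bound was known in this model: the $O(n\sqrt{\log n})$ algorithm of Han (2020) rounds numbers of unbounded size.

We also prove that this speedup cannot come from an index. There is an explicit distribution whose i.i.d. samples can be sorted in $O(n)$ expected time, while every static index needs $\Omega(\log n)$ expected time per query, even with unlimited space and construction time. This answers the Sort2Index question, posed in the Index2Sort paper, negatively and with the largest possible gap.

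## 1 Introduction

Learned indexes (Kraska et al., 2018) and learned sorts (Kristo et al., 2020) evaluate a model at a key and round its value to an array position. One such step can reveal $\log n$ bits about the rank of the key, whereas a comparison reveals one. For i.i.d. keys with a density bounded above and below, this gives sorting in $O(n\log\log n)$ expected time (Sato & Matsui, 2024; Zeighami & Shahabi, 2024). Index2Sort (Anonymous) turns any static index into a sorting algorithm. With the index of Croquevielle et al. (2025), it reaches $O(n)$ for square-integrable densities on a bounded domain.

Without distributional assumptions, none of these guarantees improves on $O(n\log n)$. Real keys can form clusters within clusters at unrelated scales, and a quickly evaluated model sees only a few of those scales. Han (2020) overcomes this by rounding reals to integers of unbounded length. That operation is far stronger than computing an array position: together with multiplication, it solves PSPACE problems in polynomial time (Bertoni et al., 1985).

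Two questions remain. (1) Can arithmetic and rounding to array positions beat comparison sorting on *all* real inputs? (2) Is there a fast index behind every fast sort? The second is the *Sort2Index* problem, left open in Section 6 of the Index2Sort paper.

The answers are yes and no, respectively. Our results are the following.

- **Sorting without assumptions.** Sum2Sort sorts any $n$ reals in $O(n\sqrt{\log n})$ expected time and rounds only numbers below $n$. The same bound follows for element distinctness and planar convex hulls.
- **A batched index.** Any $2^{\Theta(\sqrt{\log n})}$ reals, for a small enough constant in the exponent, can be preprocessed so that batches of rank queries cost $O(1)$ per query. The index examines weighted sums of queries.
- **No Sort2Index.** On one explicit distribution, sorting costs $O(1)$ per key and every static index costs $\Omega(\log n)$ per query.

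Section 2 fixes the model. Section 3 describes the algorithm and states the theorems. Sections 4 to 6 cover related work, limitations and conclusions. Complete proofs are in the appendices.

## 2 Preliminaries

**Machine Model.** We use the real RAM as formalized by Erickson et al. (2020). Word registers hold $O(\log n)$ bits and support the usual operations, indirect addressing and random words. Real registers support exact $+,-,\times,\div$ and comparison at unit cost. A word can be copied into a real register.

We add one instruction, the *bounded floor*, which returns $\lfloor y\rfloor$ as a word when $0\le y<n$. By long division, it rounds any $|y|\le n^{O(1)}$ in constant time. Extracting all digits of an $r$-word integer from a real register takes $O(r)$ steps. Logarithms are binary.

**Sorting and Indexing.** Keys may repeat. The *rank* of $q$ is the number of keys less than $q$. A *static index* is built from a sorted array and returns the exact rank of one real query at a time. A *batched index* receives many queries together. All algorithms are always correct, and randomness affects only their running time.

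**A Hard Distribution.** Let $s_d=2^{-2^{d^5}}$ for $d\ge1$. Let $\chi^*$ be the distribution of $\sum_{d\ge1}v_ds_d$, where the *digits* $v_d\in\{0,1\}$ are independent fair bits.

## 3 Method: Sum2Sort

### 3.1 Algorithm of Sum2Sort

The outer loop is a sample sort (Frazer & McKellar, 1970) with the point and range buckets used by Index2Sort. Here $\gamma$ is the constant of Theorem 3.2.

**Algorithm 1: Sum2Sort on $m$ keys**

1. If $m$ is below a constant, use MergeSort. Otherwise set $b=\lfloor\sqrt{(\log m)/\gamma}\rfloor$ and $k=2^b$.
2. Draw $k-1$ random keys. Sort them and remove duplicates to obtain the *splitters*.
3. Build the batched index on the splitters and rank all keys.
4. Put keys equal to a splitter into point buckets. Put the rest into the range buckets delimited by the splitters.
5. If some range bucket has more than $m/\sqrt k$ keys, return to step 2. Otherwise sort the range buckets recursively and concatenate all buckets in order.

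The new part is step 3, which rests on four ideas.

**Searching inside a sum.** Each query $x_j$ has an *anchor*, a splitter on its binary search path. Its *residual* is its weighted difference from that anchor. We store sums of residuals and sweep from large scales to small ones. The leading bits of a sum identify the queries that are still far from their anchors. Moving those anchors closer changes the sum by an amount that depends on the splitters and weights, so the queries themselves need not be touched.

**Advancing many searches per instruction.** A query changes its anchor $O(b)$ times, and each change is described by $O(b)$ bits. One bounded floor reads $\Omega(b^2)$ bits, enough for $\Theta(b)$ changes. Random weights spread the changes over many scales, and we regroup the sums as the sweep proceeds so that these bits are not wasted.

**Peeling.** A query that is far from every splitter adds an arbitrary real to its sum. We can decode a sum that has one such query at the current scale, but two may block it. We therefore group the queries in 24 independent ways. A query resolved in one grouping is deleted from all of them.

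**Packed random access.** The anchors to be changed are scattered through memory, and one access per change would cancel the speedup. We store them in long integers by Chinese remaindering. Multiplication then retrieves $b$ scattered anchors in constant amortized time.

### 3.2 Theorems on Complexity of Sum2Sort

**Main Theorem.**

**Theorem 3.1.** *On the real RAM with bounded floor, Sum2Sort sorts any $n$ reals in $O(n\sqrt{\log n})$ expected time using $O(n)$ registers.*

Each level of recursion lowers $\log m$ by $\Omega(\sqrt{\log m})$, so there are $O(\sqrt{\log n})$ levels. The next theorem makes each level linear.

**Theorem 3.2.** *There is a constant $\gamma\ge40$ such that the following holds for all sufficiently large $b$ with $2^{\gamma b^2}\le n$. Any set of fewer than $2^b$ reals can be preprocessed in time $O(2^{\gamma b^2})$ so that any $N=2^{40b}$ queries, chosen independently of the random bits of the preprocessing, are ranked in $O(N)$ expected time.*

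Both theorems are proved in Appendices A.1 to A.6.

**Sorting Versus Indexing.** Batching cannot be avoided.

**Theorem 3.3.** *On the real RAM with bounded floor, let $n$ keys be drawn i.i.d. from $\chi^*$.*

1. *The keys can be sorted in $O(n)$ expected time.*
2. *Every static index on the keys takes more than $\lfloor(\log n)/40\rfloor$ steps on an independent query from $\chi^*$, with probability $1-o(1)$. The index may be randomized, may have any size, and may store arbitrary reals depending on the keys and on $\chi^*$.*

For part 2, a query that runs for $T$ steps reads at most $2T$ stored reals. These can align its tests with at most $2T$ of the scales $s_d$. At the other scales it learns only $O(1)$ expected digits per step. The proof is in Appendix A.7.

### 3.3 Derived Computational Guarantees

| Rounding | Input | Sorting, per key | Static rank query |
|---|---|---|---|
| None | arbitrary | $\Theta(\log n)$ | $\Theta(\log n)$ |
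| Bounded | arbitrary | $O(\sqrt{\log n})$, previously $O(\log n)$ | $\Theta(\log n)$ |
| Bounded | i.i.d. from $\chi^*$ | $\Theta(1)$ | $\Theta(\log n)$ |
| Unbounded, with $i\mapsto2^i$ | arbitrary | $\Theta(1)$, previously $O(\sqrt{\log n})$ | $\Theta(1)$ |

*Table 1: Expected costs for real keys. The first row is classical. The others are proved here.*

**Limits of Index2Sort.** Index2Sort ranks half of its input, one key at a time, in an index built on the other half. By Theorem 3.3, it takes $\Omega(n\log n)$ expected time on $\chi^*$ with every possible index.

**Geometric Problems.** Element distinctness, set equality and planar convex hulls need $\Omega(n\log n)$ steps in algebraic computation trees (Ben-Or, 1983). Each takes linear time after sorting. With the bounded floor, each is therefore solvable in $O(n\sqrt{\log n})$ expected time on arbitrary reals.

**Unbounded Rounding.** The last row is the model of Han (2020). There, a sorted array reveals its smallest gap, which yields a constant-time index. Index2Sort then sorts arbitrary reals in $O(n)$ expected time (Appendix B). Han's bound is deterministic.

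## 4 Related Work

### 4.1 Sorting and Searching

Long-integer arithmetic sorts integers in linear time (Kirkpatrick & Reisch, 1984), and Han (2020) is the closest result for reals. Word-size rounding has been used to obtain linear-time algorithms for inputs of polynomially bounded spread (Chan, 2008). Theorem 3.1 needs no bound on the spread. Turkcan (2026) sorts real sumsets in sublogarithmic time per element without rounding, by using their additive structure.

Croquevielle et al. (2026) prove $\Omega(\log(n/K))$ query bounds for learned indexes that consist of $K$ models followed by a local search. Our bound restricts neither architecture nor size, but uses a singular distribution. On the word RAM with long words, a gap between sorting and polynomial-space indexing already follows from Han & Thorup (2002) and Beame & Fich (2002). There the query bound is $\Omega(\sqrt{\log n/\log\log n})$. Theorem 3.3 gives the full logarithmic gap, in the i.i.d. real-key setting of the learned-index literature.

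### 4.2 Origins of the Techniques

Advancing many searches within one word is familiar for integer inputs (Albers & Hagerup, 1997; Chan & Pătraşcu, 2010). Those methods cut a short digest out of each key with bit operations, which real keys do not support.

Decoding weighted sums comes from sparse recovery (e.g., Gilbert et al., 2010). Peeling comes from expander codes and invertible Bloom lookup tables (Sipser & Spielman, 1996; Goodrich & Mitzenmacher, 2011). Our moving decoding front resembles that of spatially coupled codes (Kudekar et al., 2011). Chinese remaindering is a standard way to multiply many values at once (e.g., Smart & Vercauteren, 2014). The lower bound uses the idea of Strassen (1974) that rapidly growing numbers behave as if algebraically independent.

## 5 Limitations and Future Work

Sum2Sort is a theoretical algorithm. Its constants are enormous, and we report no experiments. It uses exact unit-cost arithmetic on the keys and on auxiliary integers of $n^{o(1)}$ bits. Such arithmetic is part of the standard real RAM, but is powerful even without rounding (see Fischer et al., 2026). We obtain no new bound for machine integers.

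We do not know whether $O(n\sqrt{\log n})$ is optimal, or whether it can be achieved deterministically. Extending Theorem 3.2 to $n^{\Omega(1)}$ splitters would give $O(n\log\log n)$ on all inputs.

## 6 Conclusion

Arithmetic and rounding to array positions suffice to sort all real inputs in $O(n\sqrt{\log n})$ expected time. The same operations cannot beat binary search for a single query by more than a constant factor. Distributional assumptions are thus necessary for a learned index to improve on comparisons, but not for a sorting algorithm.

## A Proofs

In Appendices A.1 to A.6, $b$ is sufficiently large and
$$k=2^b,\quad N=k^{40},\quad H=k^{37},\quad R=k^{20},\quad L=k^8,\quad g=200b.$$
Thus $2^{-g}=N^{-5}$. We use the following Chernoff bound, valid for sums of independent $[0,1]$ variables and for hypergeometric variables (Hoeffding, 1963):
$$\Pr[X\ge t]\le2^{-t}\qquad\text{if }t\ge6\,\mathbb E X.\tag{1}$$

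### A.1 Operations on Packed Lists

A *record* has a constant number of $O(b)$-bit fields. We view it as an integer in $[1,p)$, for a fixed prime $p>k$ with $p=2^{O(b)}$. A *packet* holds at most $g$ records and fits in a word. A *list* is a sequence of packets, which need not be full. Each record contains a *name* $(j,t)$ with $j\in[N]$, and the names in a list are distinct.

Suppose a function has an $O(b^2)$-bit argument and can be computed in $2^{O(b^2)}$ time during preprocessing. We store all its values, whether words or reals, and call it *tabulated*. In particular, applying a tabulated function to all records of a packet, filtering them, or summing their values takes $O(1)$ time.

**Lemma A.1.** *After $2^{O(b^2)}$ preprocessing time, the following operations are available on a list of $P$ packets.*

*(a) Keyed sums. Suppose each record has a tabulated key in $[K]$ and a tabulated real value. Suppose each key occurs at most $M$ times, where $K,M\le N^2$ are known. The sums of the values for all $K$ keys can be computed in $O(P+K+KM/g)$ time.*

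*(b) Random access. An array $u\in[k-1]^N$ can be initialized in $O(N)$ time. If the records have distinct indices $j$, then in $O(P+R)$ time we can append $u_j$ to each record, obtaining $O(P+R)$ packets in some order. In the same time we can overwrite these entries, given their old and new values.*

*If the names, keys and size parameters are independent of the random choices made in this lemma, an operation with time bound $\tau$ errs with probability $O(\tau N^{-5})$. Part (a) never errs when $M\le g$.*

*Proof.* Put $Q=gkp$, $B=Q^{2g}=2^{O(b^2)}$ and
$$\varphi(z)=\sum_{i=0}^{2g-1}(z^i\bmod p)\,Q^i.$$
Consider a sum $\sum_zv_z\varphi(z)$ over at most $g$ distinct records, with $v_z\in[k-1]$. No carries occur in base $Q$, so the sum is less than $B$. Its digits give $\sum_zv_zz^i\bmod p$ for all $i<2g$. Any $2g$ columns of this Vandermonde system are independent, so the sum determines the pairs $(z,v_z)$. We tabulate the decoding.

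(a) Fix a fully random function $\psi$ from names to $[N^3]$. Let $s$ be the least power of two with $s\ge\max(1,6M/g)$. Assign each record to one of $Ks$ buckets according to its key and $\psi(\text{name})\bmod s$. By (1), a bucket exceeds $g$ records with probability at most $N^{-5}$.

With one lookup and one addition per packet, compute
$$\sum_z\varphi(z)B^{\mathrm{bucket}(z)}$$
in a real register. Extract its $Ks$ digits in base $B$. Each digit decodes to a packet whose records share a key. One more lookup and addition per bucket gives the sums.

(b) Choose a uniformly random bijection $j\mapsto(\sigma(j),\ell(j))$ from $[N]$ to $[R]^2$. Call the coordinates *shelf* and *lane*. Find distinct primes $p_1,\dots,p_R\in(B,2B)$ by sieving. Let $0\le\iota_\ell<\prod_ip_i$ be congruent to $1$ modulo $p_\ell$ and to $0$ modulo the other primes. It is the product of the other primes and a word-size inverse, so it can be precomputed. For each shelf, store the integer
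$$U_\sigma=\sum_{\sigma(j)=\sigma}u_j\,\iota_{\ell(j)}.$$

By (1), a shelf receives more than $M=6gP/R+g$ records with probability at most $N^{-5}$. Keyed sums by shelf therefore cost $O(P+R)$. To write, use them to add the values $(u_j^{\rm new}-u_j^{\rm old})\iota_{\ell(j)}$ to the shelves.

To read, use keyed sums to compute $X_\sigma=\sum\varphi(z)\iota_{\ell(j)}$, summed over the records $z$ whose index $j$ is on shelf $\sigma$. Split the shelves into $s$ fixed groups of equal size, where $s$ is the least power of two at least $\max(1,6P/R)$, capped at $R$. A given group and lane receive more than $g$ records with probability at most $N^{-5}$. This follows from (1) if $s<R$ and is trivial if $s=R$.

For each group $G$, compute $Y_G=\sum_{\sigma\in G}U_\sigma X_\sigma$. Then
$$Y_G\bmod p_\ell=\sum u_j\varphi(z),$$
summed over the records in group $G$ and lane $\ell$. This residue decodes to the required pairs $(z,u_j)$.

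It remains to find all $R$ residues of $Y_G$ in $O(R)$ time. We have $Y_G\le R^3kB(2B)^{2R}<B^{3R}$. Extract its base-$B$ digits $w_0,\dots,w_{3R-1}$ and form
$$\sum_iw_iC_i,\qquad\text{where }C_i=\sum_{\ell=1}^R(B^i\bmod p_\ell)B^{3(\ell-1)}\text{ is precomputed.}$$
Since $6RB^2<B^3$, the $\ell$-th digit of the result in base $B^3$ is $\sum_iw_i(B^i\bmod p_\ell)$. Extract these digits and reduce each modulo $p_\ell$ by word arithmetic. The total time is $O(sR)=O(P+R)$. ∎

Until Appendix A.6, we analyze the execution in which these operations never err.

### A.2 Residuals and Epochs

Let $A=\{a_1<\dots<a_\kappa\}$ be the splitters, with $2\le\kappa<k$. The case $\kappa=1$ is trivial. Let $D=A-A$, and fix a binary search tree on $A$ with at most $b$ nodes on each path from the root.

Let $x_1,\dots,x_N$ be the queries. Those outside $[a_1,a_\kappa]$ are answered directly and replaced by $a_1$. Define
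$$\delta_j=\min_{a\in A}|x_j-a|,\qquad V_j=\{|x_j-a|:a\text{ is on the search path of }x_j\}.$$

Let $\Gamma=2^{O(b^2)}$ be a power of two at least $8kN(Nk^2+1)^{2g}$. Put $\Lambda=\Gamma^2$ and $\Pi=\Lambda^L$. For each $j\in[N]$, preprocessing draws the following independently and uniformly:

- a *delay* $c_j\in\{0,\dots,L-1\}$;
- a *label* $\beta_j$ among the multiples of $1/\Gamma$ in $[j,j+\frac14)$;
- for each of 24 *copies*, a *row* in $\{0,\dots,H-1\}$.

**State.** Each copy stores its own anchor $a_{u_j}$ for every query, using Lemma A.1(b). The anchor starts at the root and always lies on the search path of $x_j$. A query is *resolved* once its rank is known. Its residual in a copy is
$$y_j=\Lambda^{-c_j}(x_j-a_{u_j})$$
if it is unresolved, and $0$ otherwise. Put $\omega_j=\Lambda^{-c_j}\delta_j$. Every unresolved query satisfies $|y_j|\ge\omega_j$.

The *sums* of a set of queries are $S_0=\sum y_j$ and $S_1=\sum\beta_jy_j$. We initialize the sums of all rows in $O(N)$ time. When queries are resolved, we *delete* them: in each copy we read their anchors and subtract their contributions from the stored sums. Deleting $r$ queries together costs $O(r+R)$.

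**Epochs.** Set $\Theta_0=a_\kappa-a_1$ and $d_e=\max\{d\in D:d\le\Theta_e\Pi^2\}$. If $d_e=0$, put $E=e$ and stop. Otherwise define
$$\Theta_{e+1}=\min(\Theta_e/\Pi,\ d_e\Pi).$$
Epoch $e$ is *short* if $\Theta_{e+1}=\Theta_e/\Pi$, and *long* otherwise. A given $d$ equals $d_e$ in at most one long epoch. It does so in at most five short epochs, since these have $\Theta_e\in[d\Pi^{-2},d\Pi^2]$. Hence $E\le6k^2$. The epochs depend only on $A$. We maintain:

**(I)** *At the start of epoch $e$, in every copy, the row sums are correct and all $|y_j|\le\Theta_e$.*

**Cells.** Let $J_e=[\Theta_{e+1}\Pi^{-2},\Theta_e\Pi^2]$. Consecutive thresholds differ by a factor of at least $\Pi$, so a number lies in at most six of these intervals. Define the loads
$$\lambda_j(e)=\frac12\left(\frac{|V_j\cap J_e|}{b}+\mathbf 1[\delta_j\in J_e]\right)\in[0,1],\qquad\lambda(e)=\sum_j\lambda_j(e).$$
Then $\sum_e\lambda_j(e)\le6$ for every $j$.

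Before the first epoch, sample $k^{10}$ queries with replacement and compute their loads by binary search, in $o(N)$ time. Let $\hat\lambda_e$ be $H$ plus $N$ times the sample mean of $\lambda_j(e)$. We always have
$$H\le\hat\lambda_e\le2N,\qquad\sum_e\hat\lambda_e=O(N).\tag{2}$$
By Chebyshev's inequality, $\Pr[\hat\lambda_e<\lambda(e)]\le k^{-4}$. Thus $\hat\lambda_e\ge\lambda(e)$ for all $e$ with probability $1-O(k^{-2})$. We condition on such a sample. It is independent of all other random choices.

In a short epoch, let $m_e$ be the least power of two at least $2^{40}\hat\lambda_e/L$. In a long epoch, let $m_e=H$. In both cases,
$$k^{29}\le m_e\le H,\qquad m_e\ge2^{40}\lambda(e)/L.\tag{3}$$
A *cell* of a copy is the union of the rows in one residue class modulo $m_e$. Each query therefore lies in an independent uniform cell of each copy.

**Good Events.** Put $F_i(v)=\sum_j(\beta_j-\beta_i)v_j$ for $v\in\mathbb R^N$. Define two sets of vectors with at most $g$ nonzero entries. In $\mathcal Y$, a nonzero entry $j$ lies in $\Lambda^{-c_j}(x_j-A)$. In $\mathcal H$, it lies in $\Lambda^{-c_j}D$. The set $\mathcal H$ is known during preprocessing. Call a row *separated* if, for any two of its queries with positive $\omega_j$, these values differ by a factor of at least $\Lambda$.

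**Lemma A.2.** *With probability $1-O(1/k)$, all of the following hold.*

- **(G1)** *For every epoch $e$, cell and $\theta\in[\Theta_{e+1}/\Pi,\Theta_e]$, at most $g$ queries $j$ of the cell have some $v\in V_j$ with $\theta\Lambda^{-2}<\Lambda^{-c_j}v\le\theta$.*
- **(G2)** *Every row has at most $6k^3$ queries. In every epoch $e$, their total load is at most $6\hat\lambda_e/H+g$.*
- **(G3)** *At most $H/k$ rows of the first copy are not separated.*
- **(G4)** *For all $y'\in\mathcal Y$, $h\in\mathcal H$ and $i\in[N]$, we have $\max_{j\ne i}|y'_j-h_j|\le\Gamma\,|F_i(y'-h)|$.*

*Proof.* (G1) Any such $v$ lies in $J_e$. The interval $(\theta\Lambda^{-2},\theta]$ is contained in a window $(\Lambda^{t-3},\Lambda^t]$ with $t\in\mathbb Z$. At most $3NbL$ windows contain any possible value $\Lambda^{-c}v$. Fix one of them and a cell. The number of queries of the cell with some $v\in V_j\cap J_e$ delayed into the window is a sum of independent indicators. Its mean is at most $6b\lambda(e)/(Lm_e)\le b$. Apply (1) and a union bound over fewer than $N^3$ choices.

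(G2) The means are $k^3$ and $\lambda(e)/H$. Apply (1).

(G3) Two positive values $\omega_i,\omega_j$ differ by a factor less than $\Lambda$ with probability at most $2/L$. A row therefore fails to be separated with probability at most $N^2/(H^2L)=k^{-2}$. Apply Markov's inequality.

(G4) Fix the delays and $y',h,i$. Let $j\ne i$ attain the maximum, which we may assume is positive. Fix all labels except $\beta_j$. The inequality fails only if $\beta_j$ lies in an open interval of length $2/\Gamma$, which has probability at most $8/\Gamma$. There are at most $N(Nk^2+1)^{2g}$ triples. ∎

We assume (G1) to (G4) from now on.

### A.3 Decoding a Cell

In a short epoch $e$, put $\theta_t=\Theta_e\Lambda^{-t}$.

**Lemma A.3.** *Let $0\le t<2L$, and suppose all residuals of a cell satisfy $|y_j|\le\theta_t$. Given the sums of the cell, an $O(1)$-time attempt either fails or returns one packet of reports, with the following properties.*

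1. *It succeeds if at most one unresolved query of the cell has $\omega_j>\theta_{t+2}$.*
2. *On success, unreported queries of the cell have $|y_j|\le\theta_{t+1}$. Reported queries belong to the cell and have $|y_j|>\theta_{t+2}$.*
3. *A tabulated function of a report and the query's anchor gives either its rank, or a new anchor on its search path for which $|y_j|\le\theta_{t+1}$.*

*Proof.* Let $y\in\mathbb R^N$ be the residual vector, set to zero outside the cell. Put $\eta=\theta_{t+2}$ and $\varepsilon=\theta_{t+1}/3=\eta\Gamma^2/3$. Obtain $y'$ by zeroing the entries of magnitude at most $\eta$. By (G1), $y'\in\mathcal Y$. We use two facts: $F_i(y)=S_1-\beta_iS_0$, and $|F_i(v)|\le N^2\max_{j\ne i}|v_j|$.

Round $S_0,S_1$ down to multiples $\tilde S_0,\tilde S_1$ of $\eta$. The quotients have magnitude at most $2N^2\Lambda^2=2^{O(b^2)}$, so bounded floors suffice. Rounding changes $S_1-\beta_iS_0$ by at most $N^2\eta$. Take the first pair $(i,h)\in[N]\times\mathcal H$ with
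$$|\tilde S_1-\beta_i\tilde S_0-F_i(h)|\le2N^2\eta,\tag{4}$$
and fail if there is none. This search and the reports defined below depend only on $e$, $t$ and the two quotients, so they are tabulated.

For property 1, let $i$ be the exceptional query, or any index if there is none. For $j\ne i$ in the support of $y'$, set $h_j=\Lambda^{-c_j}(a-a_{u_j})$, where $a$ is a splitter nearest to $x_j$. Set the other entries to zero. Then $h\in\mathcal H$ and $|y_j-h_j|\le\eta$ for all $j\ne i$, so (4) holds.

Conversely, (4) implies $|F_i(y'-h)|\le4N^2\eta$. By (G4), $|y_j-h_j|\le5N^2\Gamma\eta$ for all $j\ne i$. Define $\hat y_j=h_j$ for $j\ne i$, and $\hat y_i=\tilde S_0-\sum_{j\ne i}h_j$. Then
$$\|\hat y-y\|_\infty\le5N^3\Gamma\eta\le\varepsilon.$$
Report the queries with $|\hat y_j|>2\varepsilon$. They have $|y_j|>\varepsilon>\eta$, so there are at most $g$ of them. The others have $|y_j|\le3\varepsilon$. This proves property 2.

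The interval $I=\Lambda^{c_j}[\hat y_j-\varepsilon,\hat y_j+\varepsilon]$ contains $x_j-a_{u_j}$. The report consists of the name $(j,t)$, the number of elements of $D$ below $I$, and the number inside $I$. It has $O(b)$ bits. Together with $u_j$, it determines which splitters lie below and inside $a_{u_j}+I$.

If none lies inside, this gives the rank. Otherwise the new anchor is a splitter $a$ inside the interval of least depth in the tree. Its residual has magnitude at most $2\varepsilon$. If $a$ were not on the search path of $x_j$, a proper ancestor of $a$ would lie between $a$ and $x_j$ inclusive. That ancestor would be inside the interval, a contradiction. ∎

### A.4 Short Epochs

Compute the sums of the cells from those of the rows. Each cell has a *clock* $t$, initially $0$, and is initially *awake*. A *round* for one copy does the following.

1. Every awake cell with clock $t<2L$ makes an attempt. On failure it goes to sleep. On success its clock increases by one.
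2. Tag each report with the serial number of its attempt in this round. Read the anchors by Lemma A.1(b) and apply Lemma A.3(3).
3. Write the new anchors and append the changes to a log. A change from $u$ to $u'$ adds the tabulated value $\Lambda^{-c_j}(a_u-a_{u'})$ to $y_j$. Update the sums of the cells by Lemma A.1(a), with serial numbers as keys and $M=g$.
4. Delete the newly resolved queries from their rows and cells in all copies, and wake those cells.

A round with $P$ attempts and $r$ deletions takes $O(P+r+R)$ time. By Lemma A.3, after every round,
$$\text{all residuals in a cell with clock }t\text{ satisfy }|y_j|\le\theta_t.\tag{5}$$

A *phase* consists of $2L$ rounds for each copy. We run $2L+1$ phases. Then we apply each copy's log to its row sums by Lemma A.1(a), with rows as keys. Since $\theta_L=\Theta_{e+1}$, invariant (I) is restored if every clock has reached $L$.

**Lemma A.4.** *Outside an event of probability $O(1/k)$, every clock reaches $L$ in every short epoch.*

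*Proof.* Fix a short epoch, and put $m=m_e$ and $\mu=2^{-35}m$. For $0\le t\le2L$, say that query $j$ has *level* $t$ if $\theta_{t+1}<\omega_j\le\theta_t$. This requires $\delta_j\in J_e$ and one particular delay. By (3), a level has expected size at most $2\lambda(e)/L\le\mu/6$. By (1), it exceeds $\mu$ with probability at most $2^{-\mu}$. Fix delays for which no level does.

*Expansion.* Let $s$ be a power of two with $1\le s\le4\mu$. Call a set $Z$ of queries *$(t,s)$-tapered* if all its members have level at most $t$, and at most $s2^{-r}$ have level $t-r$, for each $r\ge0$. Call a member *crowded* if, in every copy, it shares its cell with another member. We claim that, with high probability, every such set has at most $s/4$ crowded members.

For given $t$ and $s$, the number of tapered sets is at most
$$\prod_{r=0}^{\log s}\left(\frac{3m2^r}{s}\right)^{s2^{-r}}\le\left(\frac{6m}{s}\right)^{2s}.$$
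Each has fewer than $2s$ members. Suppose more than $s/4$ are crowded, and expose the cells of the members one by one. Then in every copy more than $s/8$ members land in an occupied cell. To sharpen the count, we only need the claim for tapered sets with $|Z|\le s$, and we restrict to these. For one copy the probability is then at most $2^s(s/m)^{s/8}$.

The 24 copies are independent, so the union bound for given $t,s$ is
$$(6m/s)^{2s}\,2^{24s}(s/m)^{3s}\le(2^{30}s/m)^s.$$
The base is at most $1/8$, so the sum over $s$ is $O(1/m)$. Summing over $t$ and all epochs gives $O(Lk^2/k^{29})$. Assume from now on that the claim holds for all tapered sets with $|Z|\le s$.

*Progress.* Let $Z_t$ be the current set of unresolved queries of level at most $t$. By (I), no unresolved query has $\omega_j>\theta_0$. By Lemma A.3(1), an attempt at clock $t$ therefore succeeds if the cell has at most one member of $Z_{t+1}$. Such a cell cannot be asleep, because a sleeping cell is unchanged since its last failed attempt.

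Let $t<2L$. Suppose that, at the start of a phase, $j\in Z_t$ is not crowded in $Z_{t+1}$. Then one of its cells reaches clock $t+1$ during the phase. Since $\omega_j>\theta_{t+1}$, (5) forces $j$ to be resolved.

We show by induction that, after $f\le2L$ phases,
$$|Z_t|\le2^{t-f+1}\mu\qquad(0\le t\le f).\tag{6}$$
For $f=0$, this follows from the bound on level sizes. Suppose it holds for some $f<2L$. Then $|Z_{f+1}|\le3\mu$, so the inequality in (6) also holds for $t=f+1$.

For $t\le f$, put $s=2^{t-f+2}\mu$. If $s<1$, then $Z_{t+1}$ is empty. Otherwise it is $(t+1,s)$-tapered and has at most $s$ members. In either case, at most $s/4=2^{t-f}\mu$ members of $Z_t$ survive the next phase. In particular, afterwards $|Z_f|\le\mu$, and so $|Z_{f+1}|\le2\mu$. This is (6) for $f+1$.

After $2L$ phases, $|Z_L|\le2^{1-L}\mu<1$. In the last phase, every attempt at a clock below $L$ succeeds. ∎

**Cost of All Short Epochs.** Epoch $e$ has at most $48Lm_e=O(\hat\lambda_e)$ successful attempts. A cell fails at most once more than it is woken, and there are at most $24N$ wake-ups overall. By (2), there are $O(N)$ attempts in total.

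There are $O(EL^2)$ rounds, whose overhead is $O(EL^2R)=O(k^{38})$. Forming cells costs $O(EH)=O(k^{39})$. The logs contain $O(N)$ packets in total.

Finally, a report $(j,t)$ requires some $v\in V_j\cap J_e$ with $\theta_{t+2}<\Lambda^{-c_j}v\le\theta_t$. Each $v$ allows at most two values of $t$. So a log has at most $4b\lambda_j(e)$ records for query $j$. By (G2), it has at most $M=4b(6\hat\lambda_e/H+g)$ records per row. Applying it costs its number of packets plus $O(\hat\lambda_e+Hb)$, up to a constant factor. All short epochs together thus cost $O(N)$.

### A.5 Long Epochs

In a long epoch no anchor moves, and $\Theta_{e+1}=d_e\Pi$. By (I), an unresolved query is within $\Theta_e\Pi$ of its anchor. Its anchor and its nearest splitter are then within $2\Theta_e\Pi$ of each other, and hence within $d_e$. In every copy, it follows that
$$\omega_j\le|y_j|\le\omega_j+d_e.\tag{7}$$

Moreover, no splitter is at a distance in $(d_e,\Theta_e\Pi^2]$ from the anchor. So if $|x_j-a_{u_j}|>d_e$, the rank of $x_j$ is a tabulated function of $e$, $u_j$ and the sign of $x_j-a_{u_j}$.

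We work in rounds on the rows of the first copy. Each unfinished row does the following, where $S=\max(|S_0|,|S_1|)$.

1. If $S\le\Theta_{e+1}/(2\Lambda)$, the row is finished.
2. Otherwise, test whether $S_1/S_0$ is defined and its nearest integer is an unresolved query $i$ of the row with $|x_i-a_{u_i}|>d_e$. If so, resolve $i$.
3. If that test fails, resolve the whole row by binary search.

The range of $S_1/S_0$ is checked before rounding. The anchor reads and deletions of a round are performed together.

**Lemma A.5.** *A long epoch restores (I). All long epochs together cost $O(N)$.*

*Proof.* Let $y$ be the residual vector of a finished row, and suppose $\theta=\|y\|_\infty>\Theta_{e+1}/2$. Zeroing the entries of magnitude at most $\theta\Lambda^{-2}$ gives a vector in $\mathcal Y$, by (G1). Apply (G4) with $h=0$ and with $i$ different from a fixed maximizing index:
$$\theta\le\Gamma\big((N+2)S+N^2\theta\Lambda^{-2}\big).$$
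This gives $\theta\le\Lambda S\le\Theta_{e+1}/2$, a contradiction. At the end of the epoch, (7) therefore gives $|y_j|\le\Theta_{e+1}/2+d_e\le\Theta_{e+1}$ in all copies.

Next, a separated row never reaches step 3. Suppose it is not finished in step 1, and let $i$ maximize $\omega_i$ over its unresolved queries. By (7),
$$d_e\Pi/(2\Lambda)<S\le2N^2(\omega_i+d_e),$$
so $\omega_i\ge\Lambda d_e$. Every other residual in the row has magnitude at most $\omega_i/\Lambda+d_e\le2\omega_i/\Lambda$. Hence $|S_0|\ge\omega_i/2$ and
$$|S_1/S_0-\beta_i|=|F_i(y)|/|S_0|\le4N^2/\Lambda<1/4.$$
The nearest integer is thus $i$, and $|x_i-a_{u_i}|\ge\omega_i>d_e$.

A row undergoes step 3 at most once overall. By (G2) and (G3), these steps cost $O((H/k)k^3b)=O(N)$. Every other step finishes a row or resolves a query, for a total of $O(EH+N)$. Each long epoch has $O(k^3)$ rounds, so their overhead is $O(Ek^3R)=O(N)$. ∎

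### A.6 Proof of Theorems 3.1 and 3.2

*Proof of Theorem 3.2.* After the last epoch, every unresolved query is within $\Theta_E\Pi$ of its anchor. Since $d_E=0$, all other splitters are more than $\Theta_E\Pi^2$ from that anchor. Reading the anchors and making one comparison per query gives the remaining ranks.

Thus, with probability $1-O(1/k)$, the error-free execution ranks the batch in $O(N)$ time. The names, rows and size parameters that it passes to Lemma A.1 do not depend on the order of records in lists. They are therefore independent of that lemma's random choices. Serial numbers may depend on that order, but they serve as keys only when $M=g$. Errors in Lemma A.1 thus add $O(N^{-4})$ to the failure probability.

Run the procedure with a time limit of a sufficiently large multiple of $N$, and abort it before any illegal instruction. Check each output rank with two comparisons. After an abort or a failed check, rank the whole batch by binary search. The answers are always correct, and the expected time is $O(N+Nb/k)=O(N)$.

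Preprocessing takes $2^{O(b^2)}$ time, and all words and rounded numbers have magnitude $2^{O(b^2)}$. Choose $\gamma$ larger than these implied constants. ∎

*Proof of Theorem 3.1.* In Algorithm 1, $N\le2^{\gamma b^2}\le m$. After padding the last batch, steps 2 to 4 take $O(m)$ expected time.

Divide the sorted order into consecutive blocks of $\lfloor m/(3\sqrt k)\rfloor$ positions. A range bucket with more than $m/\sqrt k$ keys contains a full block with no sampled position. This has probability $O(\sqrt k\exp(-\sqrt k/4))\le1/2$. So a call costs $O(m)$ in expectation, excluding recursion.

Each recursive call lowers $\sqrt{\log m}$ by at least $b/(4\sqrt{\log m})=\Omega(1)$. Hence the depth is $O(\sqrt{\log n})$. Tables are discarded before recursing, so $O(n)$ registers suffice. ∎

### A.7 Proof of Theorem 3.3

*Proof of part 1.* Keys are ordered lexicographically by their digits. Put $w=\lfloor\log n\rfloor$, and let $d_0$ be the largest $d$ with $s_d\ge n^{-2}$. Compute $s_1,\dots,s_{d_0+w}$ with $O(\log^5n)$ squarings.

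For each key $x$, compute its *head* $\lfloor x/s_{d_0}\rfloor\le n^2$. Subtracting $s_{d_0}$ times the head leaves $x'=\sum_{d>d_0}v_ds_d$. For each group of $w$ keys, form
$$\sum_{i=0}^{w-1}2^ix'_i=\sum_{d>d_0}W_ds_d.$$
Here $W_d<2^w$ is the word listing the $d$-th digits of the group. For $d>d_0$ we have $n\sum_{d'>d}s_{d'}<s_d$. So $W_{d_0+1},\dots,W_{d_0+w}$ can be extracted in turn, with one floor and $O(1)$ arithmetic operations each.

Tabulate, in $O(n)$ time, the real-valued map that moves bit $i$ of a word to position $wi$. Apply it to these $w$ words and combine the results by Horner's rule with multiplier $2$. The base-$2^w$ digits of the result are the strings of the next $w$ digits of the individual keys. Each group costs $O(w)$.

Radix sort the pairs (head, string), and finish by insertion sort. Two keys have the same pair with probability at most $2^{-w}<2/n$. The expected total time is $O(n)$. ∎

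For part 2, we use effective quantifier elimination (Basu et al., 2006, Theorem 14.16). Consider an existential formula over the reals with $r$ quantified and $\ell$ free variables. Suppose its integer polynomials have degree at most $\Delta\ge2$ and coefficients of at most $\tau$ bits. Then it has a quantifier-free equivalent whose integer polynomials have degree $\Delta^{O(r)}$ and coefficients of $\tau\Delta^{O(r\ell)}$ bits.

**Lemma A.6.** *Let $T$ be sufficiently large and $t=2T$. Consider a family of polynomials $P\in\mathbb Z[c_1,\dots,c_t,q]$ whose degrees and coefficient bit lengths are $2^{O(T)}$. Fix $c\in\mathbb R^t$. Let $Z$ be the set of real roots of those $P(c,\cdot)$ that are not identically zero. Then there are at most $t$ indices $d\ge T$ for which two points of $Z$ differ by an amount in $[s_d/2,2s_d]$.*

*Proof.* Suppose $d_0<\dots<d_t$ are such indices. Let $\Delta_i=r_i-r'_i$ be the corresponding differences, where $r_i,r'_i$ are roots of $P_i(c,\cdot),P'_i(c,\cdot)$.

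Keep these polynomials fixed and let $c$ and the roots vary, still requiring that none of the polynomials vanish identically in $q$. Let $\Sigma\subseteq\mathbb R^{t+1}$ be the set of resulting difference vectors. Each $c\in\mathbb R^t$ allows finitely many choices of roots. So the semialgebraic set $\Sigma$ has dimension at most $t$ and has empty interior.

The set $\Sigma$ has an existential definition with $O(T)$ variables. Hence it has a quantifier-free definition whose degrees and bit lengths are at most $K=2^{O(T^3)}$. Some nonzero polynomial $G$ in that definition vanishes at $(\Delta_0,\dots,\Delta_t)$. Otherwise a neighborhood of this point would lie in $\Sigma$.

Choose the monomial of $G$ with the least exponent of $\Delta_t$, breaking ties by the least exponent of $\Delta_{t-1}$, and so on. Ignoring coefficients, the ratio of any other monomial to this one is at most $\Delta_i\prod_{j<i}\Delta_j^{-K}$ for some $i$.

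Put $d=d_i$. We have $\Delta_j\ge s_{d-1}^2$ for $j<i$, and $\Delta_i\le2s_d\le2s_{d-1}^{\,2^{d^4}}$. So the ratio is at most
$$2s_{d-1}^{\,2^{T^4}-2tK}\le2^{-2^{T^4}}.$$
The absolute values of the coefficients sum to at most $(K+1)^{t+1}2^K=2^{2^{O(T^3)}}$. The chosen term therefore exceeds all the others together in magnitude, and $G$ does not vanish. This is a contradiction. ∎

*Proof of part 2.* Let $T=\lfloor(\log n)/40\rfloor$. For a binary string $v$, let $I_v$ be the smallest interval containing all numbers whose digits begin with $v$. If $|v|=d-1$, a point of $I_{v1}$ exceeds a point of $I_{v0}$ by an amount in $[s_d/2,2s_d]$.

There are at most $\sqrt n$ intervals of depth $20T$. With probability $1-o(1)$, each contains a key. Fix such keys, the contents of the index and all its random bits. We may assume that queries always halt, by switching to binary search after $T$ steps. The rank is nonconstant on every $I_v$ with $|v|<20T$.

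The *outcome* of a real comparison or floor is its result. Other steps have a trivial outcome. Earlier outcomes determine all words, all addresses and the next instruction. Let $\tau(v)$ be the number of initial steps whose outcomes agree for all queries in $I_v$. It is nondecreasing along any path of the tree of strings.

If $|v|<20T$, then step $\tau(v)+1$ exists and its outcome is nonconstant on $I_v$. Call $v$ *double* if this outcome is nonconstant on both $I_{v0}$ and $I_{v1}$. If $v$ is not double, it has a child with a larger value of $\tau$. Designate one such child.

Suppose a query $q$ is answered within $T$ steps. Its computation uses at most $2T$ real operands that come from the index or from words. Call them $c$. Along this computation, every real value has the form $P(c,q)/Q(c,q)$, for integer polynomials of degree and bit length $2^{O(T)}$.

Consider a prefix $v$ of the digits of $q$ with $T\le|v|<20T$. We have $\tau(v)<T$. Let $P/Q$ be the value rounded in step $\tau(v)+1$, or the difference of the values compared. All queries in $I_v$ compute it without dividing by zero, so it is continuous on $I_v$.

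If $v$ is double, the intermediate value theorem gives a root of $P-zQ$ in each child interval. Here $z\in\{0,\dots,n\}$ may depend on the child, and the polynomial is not identically zero in the query variable. All these polynomials use the same $c$. By Lemma A.6, at most $2T$ of the $19T$ prefixes are double.

So $q$ passes at least $17T$ non-double nodes at these depths. It takes the designated child at most $T$ times, since each such choice increases $\tau$. For a query from $\chi^*$, the choices at successive non-double nodes are independent fair coin flips. Hence
$$\Pr[q\text{ is answered within }T\text{ steps}]\le\Pr[\mathrm{Bin}(17T,\tfrac12)\le T]=o(1).\qquad∎$$

## B Linear Time with Unbounded Rounding

**Proposition B.1.** *If the unbounded floor and $i\mapsto2^i$ have unit cost, as in Han (2020), then any $n$ reals can be sorted in $O(n)$ expected time.*

*Proof.* Theorem 3.1 of the Index2Sort paper states that a static index with construction time $O(nC(n))$ and query time $O(Q(n))$ yields sorting in $O(nC(n)+nQ(n))$ expected time. We give an index with $C=Q=1$.

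Let $a_1<\dots<a_m$ be the distinct keys of a sorted array, stored with their ranks. We may assume $m\ge2$. In linear time, compute the smallest gap $\rho$, the distinct integers $z_i=\lfloor(a_i-a_1)/\rho\rfloor$, and $X=\sum_i2^{wz_i}$, where $w$ is an integer with $2^w>m+1$.

Queries outside $[a_1,a_m]$ are trivial. For any other query $q$, put $z=\lfloor(q-a_1)/\rho\rfloor$. Then
$$\lfloor X/2^{wz}\rfloor\bmod(2^w-1)=|\{i:z_i\ge z\}|.$$
Keys with $z_i<z$ are smaller than $q$, and keys with $z_i>z$ are larger. At most one has $z_i=z$, so one further comparison determines the rank. ∎
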